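# Optimal Regret Ratios, Multiclass-to-Binary Reductions and Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction turns a learning problem with $k$ labels into binary problems. Its regret ratio is the worst-case factor by which the multiclass regret exceeds the average binary regret. We determine the infimum of the ratios attainable for all $k$ in two settings: classification reduced to binary classification ($C_{\rm cls}$), and conditional probability estimation reduced to squared-loss regression ($C_{\rm est}$). We prove:

$$C_{\rm cls}=2,\qquad C_{\rm est}=4. \tag{1}$$

Both values are attained within any fixed $\varepsilon>0$ in $O(\log k)$ time per example. For classification, the previous ratios were 5.5 in logarithmic time and about 3 in linear time. Our reduction draws one random integer per prediction, and a deterministic version has ratio $5/2+\varepsilon$. For probability estimation, our reduction is deterministic and answers Langford's COLT 2010 question with the optimal constant.

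## 1. Glossary of Reduction Terminology

Reductions borrow their vocabulary from statistics, coding theory and sport. Table 1 collects the terms used below. Each quantity refers to one fixed observation $x$.

**Table 1. Glossary**

| Term | Notation | Definition |
|---|---|---|
| Label distribution | $p_y$ | Probability of label $y$ given $x$ |
| Binary predictor | $f(x,v)$ | Answer given on binary problem $v$ |
| Total weight | $W$ | Expected importance weight of the binary examples created |
| Binary regret | $R$ | Excess weighted loss of $f$, summed over the problems |
| Multiclass regret | $\mathrm{reg}$ | Excess loss of the final prediction |
| Load | $\mathrm{load}(X)$ | Weight of the games played by each label of $X$, summed over $X$ |
| Inflow | $\mathrm{in}(X)$ | Weight of the games lost by members of $X$ to non-members |

## 2. Binary Questions as a Means to Multiclass Learning

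Multiclass problems are often solved by training binary predictors and combining their answers [1]. Regret analysis asks how much the avoidable errors of those predictors can be amplified in the process [2].

For classification, Beygelzimer, Langford and Ravikumar introduced error-correcting tournaments [3]. They report a ratio of 5.5 with $O(\log k)$ computation and a ratio approaching 3 with $O(k)$ computation. They also give a lower bound of 2, which rises to 3 when the number of binary calls is essentially fixed.

For probability estimation, the probabilistic output codes of Langford and Beygelzimer have ratio at most 4 but need $\Omega(k)$ computation [4]. Conditional probability trees need $O(\log k)$ computation and have ratio of order $\log^2 k$. Beygelzimer et al. interpolated between the two and suggested a trade-off between speed and robustness [5]. Langford then asked whether logarithmic computation is compatible with any constant ratio [6]. We know of no published answer.

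Several of our ingredients are classical. Repeated knockout tournaments, their analysis by cuts, and a weighted final round appear in [3], which builds on the networks of [7]. Exponential potentials for games with lies descend from Berlekamp [8], and our merging rules are those of Huffman [9] and Golumbic [10]. In Section 5 we use the parity estimator of [4], the tree estimator of [5], predictive coding [11], and a self-correcting walk in the manner of [12].

## 3. The Regret Ratio

A reduction has a finite, ordered list of binary problems. Given an example $(x,y)$, it sends weighted examples to some of them. What it sends to problem $v$ may depend on $x$, $y$, private coins, and the answers $f(x,v')$ on earlier problems $v'$. The problems can therefore be trained in order. This is the usual notion of an adaptive reduction [2], and both [3] and [6] allow it.

Fix $x$ and $f$, and draw $y$ from $p$. The regret of problem $v$ is the expected weighted loss of $f(x,v)$ minus that of the best answer to $v$. Summing over $v$ gives $R$. As in [3], the reduction has **ratio** $C$ if, for every data distribution and every $f$,

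$$\mathbb E_x[\mathrm{reg}]\le C\,\frac{\mathbb E_x[R]}{\mathbb E_x[W]}, \tag{2}$$

with $0/0=0$. We consider two settings.

- **Classification.** Targets and answers are bits, with zero-one loss. If the predicted label has distribution $q$, then $\mathrm{reg}=\max_y p_y-\sum_y q_yp_y$.
- **Estimation.** Targets and answers lie in $[0,1]$, with squared loss. Given $(x,y)$, the reduction returns $Q(y)$, and $\mathrm{reg}=\sum_y p_y\,\mathbb E(Q(y)-p_y)^2$.

Calls to $f$, arithmetic on its answers, and operations on $O(\log k)$-bit words cost one unit of time. Tables of size $\mathrm{polylog}\,k$ that depend only on $k$ and $\varepsilon$ are computed once. Constants in $O(\cdot)$ may depend on $\varepsilon$.

### 3.1 What does the uniform distribution force?

For classification, the following lemma is a version of the lower bound in [3] that covers randomized and weighted reductions.

**Lemma 1.** *Every reduction has ratio at least $2(1-1/k)$ for classification and at least $4(1-1/k)^2$ for estimation.*

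*Proof.* Use a single observation $x$, and let $u$ be the uniform label distribution. Going through the problems in order, let $f$ give a best answer under $u$, so that $R(u)=0$. We keep this $f$ and vary $p$.

Let $W_y$ and $L_y$ be the expected weight and expected weighted loss of the examples created by $y$. If every $W_y$ is zero, the right side of (2) vanishes for every $p$, and no finite ratio is possible. So assume $\sum_yW_y>0$.

In classification, the best bit errs on at most half of the weight, so $\sum_yL_y\le\frac12\sum_yW_y=\frac k2W(u)$. Let $e_y$ be the point mass at $y$ and take $p=(1-s)u+se_y$. Then $\mathrm{reg}=s(1-q_y)$. Since $R$ is convex in $p$, we have $R(p)\le sL_y$. Letting $s\to0$ in (2) gives $(1-q_y)W(u)\le CL_y$. Summing over $y$ gives $k-1\le Ck/2$.

In estimation, the best answer is no worse than $1/2$, so $\sum_yL_y\le\frac14\sum_yW_y$. Since $R(u)=0$, inequality (2) forces $Q(y)=1/k$ almost surely. Taking $p=e_y$ gives $(1-1/k)^2W_y\le CL_y$, and we again sum over $y$. ∎

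## 4. Properties of Knockout Tournaments

A **game** of weight $\omega$ is a binary problem to which two distinct labels send opposite targets, each with weight $\omega$. Other labels send nothing. The answer of $f$ names the winner. If $y$ beats $z$, the regret of the game is $\omega\max(p_z-p_y,0)$.

Suppose that all problems are games, and let $X_s=\{y:p_y>s\}$. Integrating over $0\le s<\max_yp_y$, we obtain:

$$R=\int\mathrm{in}(X_s)\,ds,\qquad W=\int\mathrm{load}(X_s)\,ds,\qquad \mathrm{reg}=\int\bigl(1-q(X_s)\bigr)ds. \tag{3}$$

Also $\int|X_s|\,ds=1$. We therefore seek a schedule with large inflows and small loads.

Fix $0<\eta\le1/2$ and put $\lambda=1+\eta$. A **tier** for at most $n$ players consists of $T=\lceil\eta^{-2}\ln(3n)\rceil$ successive knockout tournaments, whose games have weight $1/T$. Each player is *released* at some tournament $r$, the first one in which it takes part.

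We have $\lambda(2-\lambda)=1-\eta^2$, $-\ln(1-\eta^2)\le\frac43\eta^2$ and $\ln\lambda\ge\frac45\eta$. Taking logarithms shows that, for $t\le T$:

$$\lambda^a\le n(2-\lambda)^{-t}\quad\Longrightarrow\quad a\le t+3\eta T. \tag{4}$$

### 4.1 Promoting Tiers

In a *promoting* tier, a player leaves as soon as it wins a tournament. Tournament $t$ is played in boxes $(t,a)$ at heights $a=1,2,\ldots$ Box $(t,a)$ holds an ordered list with three parts:

1. the players moving up from $(t,a-1)$;
2. the losers of the games in $(t-1,a)$;
3. if $a=t$, the players released at $t$.

Entries $2j-1$ and $2j$ play each other. The winners, followed by any unpaired entry, move up to $(t,a+1)$. The losers move to $(t+1,a)$. The last player remaining wins the tournament. A tournament may be empty. The sizes of the lists do not depend on the outcomes of the games.

**Lemma 2.** *Every game of tournament $t$ has height at most $t+3\eta T$. A player that takes part in $d$ tournaments wins at most $d+3\eta T$ games.*

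*Proof.* Let $G_t(a)$ count the games of tournament $t$ at heights at least $a$, with $G_0=0$. We claim:

$$G_t(a)\le n\lambda^{-a}(2-\lambda)^{-t}. \tag{5}$$

For $a\le t$ the right side is at least $n$, so (5) holds. Now let $a\ge t$, with tournament $t$ nonempty. Exactly $G_t(a)+1$ of its players are not eliminated below height $a$. Of these, $G_{t-1}(a+1)$ enter above $a$, and the others are in box $(t,a)$. A box with $N$ entries has at least $(N-1)/2$ games. Hence:

$$G_t(a+1)\le\tfrac12\bigl(G_t(a)+G_{t-1}(a+1)\bigr).$$

Since $\frac12(\lambda+(2-\lambda))=1$, induction on $t$ and then on $a$ proves (5). A game at height $a$ requires $G_t(a)\ge1$, so (4) gives the first claim.

A player released at $r$ starts at height $r$, never descends, and rises with each win. Its last tournament is $r+d-1$, which gives the second claim. ∎

### 4.2 Closed Tiers

In a *closed* tier, every released player stays until the end, even after winning a tournament. A player released at $r$ that has won $w$ games in this tier has *value* $\lambda^{r-1+w}$.

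Before each tournament, we list the current values and build a bracket. We repeatedly remove the two smallest entries $a\le b$, schedule a game between them, and insert the entry $\lambda b$ for its winner.

**Lemma 3.** *In a closed tier, a player that takes part in $d$ tournaments wins at most $d+3\eta T$ games.*

*Proof.* Consider one tournament with $G\ge1$ games, and let $\Phi$ be the sum of the values at its start. The removed entries satisfy $a_1\le b_1\le a_2\le\cdots\le b_G$. Put $S=\sum_gb_g$, so that $\sum_ga_g\ge S-b_G$. Every entry except the final winner's is removed exactly once. Therefore:

$$2S-b_G\le\sum_g(a_g+b_g)=\Phi+\lambda(S-b_G).$$

It follows that $S\le\Phi/(2-\lambda)$.

A player's actual value never exceeds the entry it occupies, so game $g$ adds at most $(\lambda-1)b_g$ to the sum of the values. One tournament thus multiplies that sum by at most $1/(2-\lambda)$. A player released at $r$ starts with value $\lambda^{r-1}\le(2-\lambda)^{-(r-1)}$. The final sum is therefore at most $n(2-\lambda)^{-T}$. By (4), $r-1+w\le T+3\eta T$, and $d=T-r+1$. ∎

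### 4.3 The Three-Tier Schedule

We use two promoting tiers followed by a closed tier. Tier $j$ has $T_j$ tournaments, and the bounds on the numbers of players are $n_1=k$, $n_2=T_1$ and $n_3=T_2$. We say that tournament $t$ of tier $j$ *covers* the time interval $[(t-1)/T_j,\,t/T_j)$.

All labels are released at the first tournament of tier 1. For $j=1,2$, the winner of tournament $t$ in tier $j$ is released in tier $j+1$ at the tournament covering time $(t-1)/T_j$. In particular, no tournament of tier 3 is empty. The **charge** $c(y)$ is the fraction of tier-3 tournaments won by $y$, so the charges sum to 1.

**Lemma 4.** *Whatever the outcomes, every nonempty set $X$ and every label $y$ satisfy:*

$$\mathrm{in}(X)\ge1-c(X),\qquad \mathrm{load}(y)\le2-c(y)+13\eta. \tag{6}$$

*Proof.* Fix a time in $[0,1)$ and call the three tournaments covering it *current*. A label released in tier $j$ no later than its current tournament takes part in the current tournament of some tier $j'\ge j$. Indeed, it leaves a tier only by promotion at an earlier time.

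Suppose the current tier-3 winner is outside $X$. Take the highest tier whose current tournament meets $X$. Its winner is outside $X$, by assumption in tier 3 and by maximality in the other tiers. Some member of $X$ therefore loses to a non-member in that tournament. Each game is counted for a length of time at most its weight, so integrating over time gives the first inequality.

Now let $y$ take part in $d_j$ tournaments of tier $j$. Its periods in consecutive tiers overlap by at most $1/T_j+1/T_{j+1}\le2\eta^2$. Hence $\sum_jd_j/T_j\le1+4\eta^2$. Its losses weigh at most $1+4\eta^2-c(y)$. By Lemmas 2 and 3, its wins weigh at most $1+4\eta^2+9\eta$. Adding the two bounds finishes the proof. ∎

**Theorem 1.** *For every $\varepsilon>0$, there is a reduction from $k$-class to binary classification with ratio $2+\varepsilon$ and $O(\log k)$ training and prediction time. It uses only pairwise games, and its training is deterministic. Consequently $C_{\rm cls}=2$.*

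### 4.4 Proof of $C_{\rm cls}=2$

Take $\eta=\min(\varepsilon/13,1/2)$. We predict the winner of a uniformly random tournament of tier 3, so $q=c$. By (3) and (6), $\mathrm{reg}\le R$ and $W\le2+\varepsilon$ for every $x$. This gives (2), and Lemma 1 gives the matching lower bound.

It remains to bound the time. In a promoting tier, a game is named by its box and its position, and the list sizes are tabulated in advance. One call to $f$ and constant arithmetic move a position one step forward or backward, without identifying the opponent. By Lemma 2, a player visits $O(T_j)$ boxes before its tier is decided.

The players of tier 3 are named by the tier-2 tournaments they won. These are distinct labels, since winners leave. All of tier 3 can be simulated on these names in $\mathrm{poly}(T_2,T_3)=O(\log k)$ time.

In training, we follow $y$ forward and simulate tier 3 if $y$ reaches it. In prediction, we simulate tier 3 and trace the chosen winner backward to its label. Both take $O(\log k)$ time. $\boxed{\text{Q.E.D.}}$

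### 4.5 The Hidden Favorite Thought Experiment

The number 2 has a simple meaning. Imagine a league whose teams are equally strong, except for one slight favorite that we cannot identify. The referee is dishonest and is fined only when the favorite loses. To make him pay a unit fine for eliminating the favorite, we must make every eliminated team lose one unit of games. Each of those losses is also a win for another team, so the average team plays about two units. Lemma 4 shows that no team needs to play much more than this average.

### 4.6 What can be done without randomness?

We append a final round among the labels of positive charge. While two or more remain, the two with the smallest charges $a\le b$ play a game of weight $b$. The winner continues with charge $a+b$. We predict the survivor $o$. Below, $c$ still denotes the original charges.

**Theorem 2.** *For every $\varepsilon>0$, this deterministic reduction, with $\eta$ as above, has ratio $5/2+\varepsilon$ and takes $O(\log k)$ time.*

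*Proof.* The final round involves only tier-3 players, so the time bound is unchanged. Let $\mathrm{in}'$ and $\mathrm{load}'$ count final-round games only, and put $\sigma(X)=\mathrm{in}'(X)+\mathbf 1[o\in X]-c(X)$. We first show:

$$\sigma(X)\ge0,\qquad \mathrm{load}'(X)\le\tfrac12|X|+c(X)+2\sigma(X). \tag{7}$$

Attach each loser to the label that beat it, which gives a tree rooted at $o$. Labels outside this tree satisfy (7) trivially, and every term of (7) is additive over the connected components of $X$. We may thus assume that $X$ is connected, with top vertex $y$.

Let $\ell$ be the weight of the game lost by $y$, and let $\Gamma$ be its charge at that moment. If $y=o$, set $\ell=\Gamma=1$. Then $\ell\ge\Gamma\ge c(X)$, and $\sigma(X)=\ell-c(X)\ge0$.

Number the games backward. Game $j$ is played when $j+1$ labels remain, between charges $a_j\le b_j$. Set both to zero if there is no game $j$. The merging rule gives:

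$$b_{j+1}\le a_j,\qquad a_j+jb_j\le1,\qquad a_j+b_j\le\frac2{j+1}.$$

In particular, $\sum_{j\ge i}(b_j-a_j)\le b_i$ for every $i$.

Put $i=1$ if $y=o$, and $i=2$ otherwise. All games won by members of $X$ have index at least $i$, and they are of two kinds.

- Each of the $|X|-1$ games inside $X$ contributes $(a_j+b_j)+(b_j-a_j)$ to the load.
- Each win over a non-member contributes $a_j+(b_j-a_j)$. Here $a_j$ is at most the loser's charge, and those charges sum to $\Gamma-c(X)\le\sigma(X)$.

Since $a_j+b_j$ is nonincreasing in $j$, we obtain:

$$\mathrm{load}'(X)\le M+\sigma(X)+\ell\,\mathbf 1[y\ne o],\qquad M=b_i+\sum_{j=i}^{i+|X|-2}(a_j+b_j).$$

**Scenario 1: $y\ne o$.** For $|X|=1$, $M=b_2\le1/2$. For $|X|=2$, $M=a_2+2b_2\le1$. Each further term is at most $1/2$, so $M\le|X|/2$.

**Scenario 2: $y=o$.** For $|X|=1$, $M\le1$. For $|X|=2$, $M\le2$. For $|X|=3$, the bound $b_1\le1-b_2$ gives $M\le2+a_2\le7/3$. Each further term is at most $1/2$, so $M\le|X|/2+\ell$.

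In both scenarios, $\mathrm{load}'(X)\le|X|/2+\sigma(X)+\ell$, which is (7).

Combining (6) and (7), the complete schedule satisfies, for nonempty $X$:

$$\mathrm{in}(X)-\mathbf 1[o\notin X]\ge\sigma(X)\ge0,\qquad \mathrm{load}(X)\le C|X|+2\sigma(X),$$

where $C=5/2+13\eta$. By (3), $R\ge\mathrm{reg}$ and $W\le C+2(R-\mathrm{reg})$. Since $\mathbb E[\mathrm{reg}]\le1$, we conclude:

$$\mathbb E[\mathrm{reg}]\,\mathbb E[W]\le C\,\mathbb E[\mathrm{reg}]+2\,\mathbb E[R-\mathrm{reg}]\le C\,\mathbb E[R].\qquad\boxed{\text{Q.E.D.}}$$

## 5. Properties of Recompressed Labels

We now turn to estimation. A tree estimate is exact when $f$ is exact, but its errors accumulate along the path. A short parity code does not accumulate errors, but it is biased. We repair both defects by renaming the labels repeatedly, so that likely labels acquire short names.

We use one published result.

**Fact (Guruswami and Indyk [13]).** *For every $\zeta>0$, there are a finite alphabet and explicit codes that encode $m$ bits as $O(m)$ symbols in $O(m)$ time, such that distinct codewords agree in at most a fraction $\zeta$ of their positions.*

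Fix $0<\gamma\le1$ and define the length threshold:

$$\theta(p)=32\log_{4/3}(1/p)+8.$$

Choose $\tau\in(0,1)$ so small that $4\tau+128\sup_{0<p\le\tau}p\,\theta(p)^2\le\gamma$. Let $m$ be the least power of two with $m\ge\max(4,\log_2k)$, and put:

$$J=\log_2m,\qquad T=2J,\qquad \Lambda=4m+6T\,\theta(\tau/m^3),\qquad \zeta=2^{-14}\gamma^2.$$

Note that $T\le m$ and $\Lambda=O(m)$.

### 5.1 Halving and Doubling

There are $T$ stages, of which the last $J$ are called *late*. At stage $t$, a label has a binary word whose length $L_t\ge2$ is a power of two. Its first word is its $m$-bit expansion. The label is *live* at stage $t$ if $L_1+\cdots+L_t\le\Lambda$. Once it fails this test, it remains non-live.

Stage $t$ has two kinds of problems.

- **Length problems** $(t,L)$, for $L=2,4,8,\ldots\le\Lambda$. Every label sends the indicator that it is live with a word of length $L$. The weight is $\gamma/(TL)$.
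- **Bit problems** $(t,L,u)$. Every live label whose word has length $L$ and proper prefix $u$ sends its next bit. The weight is $\gamma/(TL)+\gamma/\Lambda$.

Over all stages, these examples weigh at most $3\gamma$ per label.

To form the next word, we round the answer to each bit problem along the current word, and we mark the positions where the rounded answer is wrong. Let $e$ be the number of marks.

- If $16e+4\le L$, we **halve**. Cut the string of marks into blocks of four. Encode an all-zero block as $0$, and any other block as $1$ followed by the block. The new word is $0$ followed by this encoding, padded with zeros to length $L/2$. It fits because $1+L/4+4e\le L/2$.
- Otherwise, we **double**. The new word is $1$ followed by the old word, padded with zeros to length $2L$.

Given $f$, the old word can be recovered from the new one. The first bit and the length reveal $L$, and after a halving the marks determine the old word bit by bit. Live labels therefore always have distinct words.

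Fix $x$, and ignore labels with $p_y=0$. For a problem $v$, let $\omega_v$ be its weight and $P_v$ the probability that the label sends it an example. Let $\delta_v$ be $f(x,v)$ minus the conditional mean of the target. The regret of $v$ is $\omega_vP_v\delta_v^2$.

Write $\gamma\rho_t$ for the regret of stage $t$, and put $\rho=\sum_t\rho_t$. Summing over the bit problems used by $y$, define:

$$r(y)=\frac1\gamma\sum_v\omega_v\delta_v^2,\qquad\text{so that}\qquad\sum_yp_y\,r(y)\le\rho. \tag{8}$$

We call $y$ *good* if $r(y)<2^{-13}$.

**Lemma 5.** *(i) A good label with $p_y\ge\tau/m^3$ is live at every stage. (ii) If $y$ is live at every stage, at most $2^{11}Jr(y)$ late stages have $L_t>2\theta(p_y)$.*

*Proof.* Write $\theta=\theta(p_y)$ and $h=\log_{4/3}(1/p_y)$. Call a stage *deceptive* if $y$ is live, $L_t\ge\theta$, and the word doubles.

The true conditional probabilities of the bits of $y$ have product at least $p_y$, so at most $h$ of them are at most $3/4$. A mark at any other position has $|\delta_v|\ge1/4$. At a deceptive stage, the number of such marks is at least:

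$$e-h>\frac{L_t}{16}-\frac14-h\ge\frac{L_t}{32}.$$

If there are $d$ deceptive stages and their lengths sum to $D$, it follows that:

$$512\,r(y)\ge d/T+D/\Lambda. \tag{9}$$

For (i), suppose that $y$ is first non-live at stage $t+1$, and put $S=L_1+\cdots+L_{t+1}>\Lambda$. We have $L_{s+1}=\frac12L_s+\frac32L_s\mathbf 1[\text{doubling at }s]$. Summing over $s\le t$ gives:

$$S\le2m+3T\theta+3D\le\Lambda/2+3D.$$

Thus $D>\Lambda/6$, and (9) shows that $y$ is not good.

For (ii), put $u_t=\max(0,\log_2L_t-\lceil\log_2\theta\rceil)$, and call stage $t$ *long* if $u_t\ge1$. Every stage with $L_t>2\theta$ is long. The update rule gives:

$$u_t-1\le u_{t+1}\le u_t-\mathbf 1[t\text{ long}]+2\cdot\mathbf 1[t\text{ deceptive}].$$

By the right inequality, at most $u_1+2d$ stages are long. By the left one, the first $u_1\le J$ stages are all long. At most $2d$ late stages are therefore long, and $2d\le2^{11}Jr(y)$ by (9). ∎

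### 5.2 The Tree Estimate

Let $y$ be live at stage $t$, with length $L$. Since words are distinct, $p_y=q_0q_1\cdots q_L$. Here $q_0$ is the probability of being live with length $L$, and $q_i$ is the conditional probability of the $i$-th bit of $y$. The answers of $f$ provide estimates $\hat q_i$. Put $E_t(y)=\hat q_0\hat q_1\cdots\hat q_L$.

**Lemma 6.** *If every $y\in Y$ is live at stage $t$ and satisfies $p_yL_t(y)^2\le K$, then:*

$$\sum_{y\in Y}p_y\bigl(E_t(y)-p_y\bigr)^2\le4TK\rho_t.$$

*Proof.* Let $v_i$ be the problem behind $\hat q_i$, and put $S_i(y)=\prod_{j>i}\hat q_j$. Since $P_{v_i}=\prod_{j<i}q_j$, telescoping gives $E_t(y)-p_y=\sum_{i=0}^LP_{v_i}(\hat q_i-q_i)S_i(y)$. Both $P_{v_i}$ and $S_i(y)$ are at most 1, and $\omega_{v_i}\ge\gamma/(TL)$. By Cauchy–Schwarz:

$$p_y\bigl(E_t(y)-p_y\bigr)^2\le p_y(L+1)\sum_iP_{v_i}\delta_{v_i}^2S_i(y)\le\frac{2TK}\gamma\sum_i\omega_{v_i}P_{v_i}\delta_{v_i}^2S_i(y).$$

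For a fixed length and prefix, the estimated probabilities of all continuations sum to 1. For a fixed problem $v$, the corresponding factors $S_i(y)$ thus sum to at most 2, one for each value of the bit. Summing over $y$ completes the proof. ∎

If $y$ is live at every stage, let $E(y)$ be a median of its $J$ late estimates. Otherwise, let $E(y)=E_1(y)$. We claim:

$$\sum_{y\text{ good},\ p_y<\tau}p_y\bigl(E(y)-p_y\bigr)^2\le\gamma\rho. \tag{10}$$

A good label that becomes non-live has $p_y<\tau/m^3$, by Lemma 5(i). By Lemma 6 with $t=1$ and $K=\tau/m$, these labels contribute at most $4\tau\rho$.

For any other good label, at least $J/2$ late estimates are as far from $p_y$ as the median is. By Lemma 5(ii), at least $J/4$ of them have $L_t\le2\theta(p_y)$. Hence:

$$\bigl(E(y)-p_y\bigr)^2\le\frac4J\sum_{t\text{ late}:\ L_t\le2\theta(p_y)}\bigl(E_t(y)-p_y\bigr)^2.$$

Applying Lemma 6 stage by stage, these labels contribute at most $128\rho\sup_{0<p\le\tau}p\,\theta(p)^2$. Our choice of $\tau$ now gives (10).

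### 5.3 The Parity Estimate

Encode the original labels with the code of the Fact. By repeating codewords if needed, we may assume that the length $n=O(m)$ is at least $J$. Assign the $n$ positions cyclically to the late stages, so that each stage receives at most $2n/J$ positions.

We define the *class* of $y$ at position $i$. If $y$ is live at the assigned stage with length at most $2\theta(\tau)$, its class is its word at that stage. Otherwise, its class is its $i$-th code symbol. Words and symbols count as different classes. Their number depends only on $\gamma$, so we identify classes with distinct vectors $g_i(y)\in\{0,1\}^b$, for a constant $b$.

For each position $i$ and each $s\in\{0,1\}^b$, every label sends the parity $\langle s,g_i(y)\rangle \bmod 2$ to a new problem $(i,s)$, with weight $1/(n2^b)$. These problems have total weight 1. Let $R_0$ be their regret, so that $R=R_0+\gamma\rho$. Define:

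$$U(y)=\frac1{n2^b}\sum_{i,s}(-1)^{\langle s,g_i(y)\rangle}\bigl(1-2f(x,(i,s))\bigr).$$

Let $U^*(y)$ be the same expression with the true conditional means in place of the answers, and put $\Delta(y)=|U(y)-U^*(y)|$. By Jensen's inequality, $\Delta(y)^2\le4R_0$.

By orthogonality of the parities, $U^*(y)$ is the average over $i$ of the probability of the class $g_i(y)$. Let $\varphi(y)$ be the fraction of positions at which the class of $y$ is a symbol, and put $\beta(y)=\min(\zeta,\varphi(y))$. Since words are distinct, any other label shares the class of $y$ in at most a fraction $\beta(y)$ of the positions. Therefore:

$$U^*(y)-\beta(y)\le p_y\le U^*(y). \tag{11}$$

We obtain the final estimate $Q(y)$ by projecting $E(y)$ onto $[U(y)-\beta(y),\,U(y)]$, and then onto $[0,1]$.

**Theorem 3.** *For every $\varepsilon>0$, there is a deterministic reduction from $k$-class probability estimation to squared-loss regression with ratio $4+\varepsilon$ and $O(\log k)$ training and prediction time. Its targets are bits, and it can be made to create the same number of unweighted examples for every label. Consequently $C_{\rm est}=4$.*

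### 5.4 Proof of $C_{\rm est}=4$

By (11), $p_y$ lies within $\Delta(y)$ of the interval onto which we first project. If $p_y$ is inside that interval, the projection moves $E(y)$ no farther from $p_y$. If it is outside, the projection either does the same or returns the endpoint nearest to $p_y$. The interval has length $\beta(y)$, so we have two bounds:

$$|Q(y)-p_y|\le\max\bigl(|E(y)-p_y|,\Delta(y)\bigr),\qquad |Q(y)-p_y|\le\Delta(y)+\beta(y).$$

**Scenario 1: $y$ is good and $p_y<\tau$.** The first bound gives:

$$(Q(y)-p_y)^2\le4R_0+(E(y)-p_y)^2.$$

**Scenario 2: all other labels.** If $y$ is good, then $p_y\ge\tau$, and Lemma 5 gives $\varphi(y)\le2^{12}r(y)$. If $y$ is not good, then $\varphi(y)\le1\le2^{13}r(y)$. In either case, $\beta(y)^2\le\zeta\varphi(y)\le\gamma^2r(y)/2$. The second bound gives:

$$(Q(y)-p_y)^2\le(1+\gamma)\Delta(y)^2+\frac2\gamma\beta(y)^2\le4(1+\gamma)R_0+\gamma\,r(y).$$

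Averaging over $y$ and using (8) and (10), we obtain:

$$\mathrm{reg}\le4(1+\gamma)R_0+2\gamma\rho\le4(1+\gamma)R. \tag{12}$$

Since $W\le1+3\gamma$, the ratio is at most $4(1+\gamma)(1+3\gamma)$.

We order the problems by stage, with the parity problems last, so that each depends only on earlier answers. A label uses at most $\Lambda+T\log_2\Lambda+n2^b=O(\log k)$ problems. Its words, its codeword and its estimate are all computed in $O(\log k)$ time.

Finally, we remove the weights. Choose an integer $N=O(\log k)$ such that each label uses at most $\gamma N$ problems, and round every weight up to a multiple of $1/N$. The conditional means are unchanged and $R$ can only grow, so (12) still holds. The total weight is now at most $1+4\gamma$.

Replace each example of weight $j/N$ by $j$ unweighted copies. Pad with examples for a dummy problem until there are exactly $\lfloor(1+4\gamma)N\rfloor$. The average regret in (2) is then the regret on a uniformly drawn example, as in [6]. The ratio is at most $4(1+\gamma)(1+4\gamma)$, which is below $4+\varepsilon$ for small $\gamma$. Lemma 1 gives the matching lower bound. $\boxed{\text{Q.E.D.}}$

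## 6. Implications and Conclusion

**Table 2. Regret ratios for large $k$**

| Task | Earlier, logarithmic time | Earlier, linear time | Here, logarithmic time | Lower bound |
|---|---|---|---|---|
| Classification | 5.5 [3] | about 3 [3] | $2+\varepsilon$ | $2(1-1/k)$ |
| Deterministic classification | 5.5 [3] | about 3 [3] | $5/2+\varepsilon$ | $2(1-1/k)$ |
| Probability estimation | order $\log^2k$ [5] | 4 [4] | $4+\varepsilon$ | $4(1-1/k)^2$ |

In both tasks, the best ratio is dictated by the uniform label distribution, and that obstruction applies however much computation is available. Logarithmic time is enough to come arbitrarily close to it. The trade-off between speed and robustness suggested in [5] is therefore confined to the constant in front of $\log k$.

Two matters remain unsettled. That constant is large in our estimation reduction, and we make no claim about practical speed. For classification with a deterministic prediction rule, we have placed the optimal ratio between $2$ and $5/2$ but have not determined it.
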